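# Private Lipschitz Learning: The Principal Component Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz networks can be trained privately without gradient clipping, and they come with robustness certificates. We determine what it costs to have both guarantees in high dimension. Take any distribution in the unit ball of $\mathbb R^d$ that carries some isotropic noise. Take any rotation-equivariant $(\epsilon,\delta)$-private learner, such as DP-SGD, with or without clipping, on a network with a dense first layer. We prove that if the learned model is Lipschitz, then it is close to a function of the input norm and of the principal components whose variance exceeds about $\sqrt d/(\epsilon n)$. The same threshold limits the robust accuracy of arbitrary classifiers, and it is attained.

We then prove a two-sided law for every rotation-closed class of Lipschitz functions. At fixed accuracy, learning the class privately with a $\Lambda$-Lipschitz model takes about $k\sqrt d/(\Lambda\epsilon)$ examples, where $k$ is a combinatorial dimension of the class. For Lipschitz networks of width $k$ and excess risk $\alpha$, the rate is $k\sqrt d/(\Lambda\epsilon\alpha)$, up to a factor $\sqrt{\log(1/\delta)}$ and an additive term independent of $d$. The optimal learner distils a non-robust private model into a Lipschitz one using Clipless DP-SGD.

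## 1 Introduction

A model trained on sensitive data should reveal little about each training example. Its predictions should also survive small perturbations of the input. This paper describes what can be learned when both properties are required.

**Differential privacy.** A dataset is a list of $n$ labelled examples with inputs in the unit ball $\mathbb B^d$. Two datasets are neighbors if they differ in one entry.

**Definition 1 (Differential privacy).** A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$.

Throughout, $d\ge8$, $0<\epsilon\le1$, $0<\delta\le\epsilon/d$ and $\ell_\delta=\log(e/\delta)$. The letters $c,C$ denote positive absolute constants. We write $x_V$ for the projection of $x$ on a subspace $V$, and $\pi(x)=x/\max(1,\|x\|)$ for input norm clipping. A *contraction* is a matrix of spectral norm at most one.

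**Lipschitz networks and Clipless DP-SGD.** DP-SGD (Abadi et al., 2016) clips each per-sample gradient before adding noise. Béthune et al. (2024) showed that clipping can be dropped when the layers are 1-Lipschitz, as in Anil et al. (2019), because the parameter gradients are then bounded in advance. Their algorithm, Clipless DP-SGD, alternates noisy gradient steps with projections on the constraint set. The resulting model is private, and its margin certifies a robustness radius. They suggest that privacy and robustness need not conflict, and they expect better architectures to improve utility. They also point out that the method introduces a bias in function space, which they do not quantify.

**An open question: the price of having both.** Ghazi et al. (2021) discovered that the combination can be harder than either property alone. For large-margin halfspaces, each property alone needs a number of examples independent of $d$, while both together need a power of $d$ in the worst case. Other works analyze particular optimizers or data models (Hayes et al., 2022; Zhang and Bu, 2022; Xu and Chen, 2026). The rate $k\sqrt d$ is known for private PCA (Dwork et al., 2014; Tsfadia, 2024), where the output must be a projector. These results do not say what a private robust model can learn from a given distribution, or what the cost is for a general nonlinear class.

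**Contributions.**

1. We identify the bias in function space. On **every** noisy distribution, an equivariant private Lipschitz learner can use **only the input norm and the leading principal components** (Theorem 1). This also bounds the robust accuracy of classifiers that are not Lipschitz (Corollary 1). The threshold is attained (Corollary 2).
2. We prove the law $\boldsymbol{\Lambda\,\epsilon n\approx k\sqrt d}$ for **every rotation-closed class**, with a lower bound against all private learners (Theorem 2).
3. For Lipschitz networks of any depth, we find the leading term of the sample complexity with the **optimal dependence on width, dimension, accuracy, $\epsilon$ and $\Lambda$** (Theorem 3).

## 2 Private learning with $\Lambda$-Lipschitz models

A learner returns a real-valued score $g(x,y)$. This can be a logit, a loss, or the margin of the label $y$.

**Requirement 1 (Lipschitz output).** The map $x\mapsto g(x,y)$ is $\Lambda$-Lipschitz on $\mathbb R^d$ for every $y$. A model defined only on $\mathbb B^d$ is extended by composing with $\pi$.

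**Requirement 2 (Noisy input).** The distribution $\mathcal P$ of $(x,y)$ satisfies $x=\pi(z+s\xi/\sqrt d)$ for some $s\in(0,1]$. The pair $(z,y)$ is arbitrary with $z\in\mathbb B^d$, and $\xi\sim\mathcal N(0,I_d)$ is independent of it.

**Requirement 3 (Equivariance).** For every orthogonal $U$ and every dataset $S$, the function $(x,y)\mapsto\mathcal A(US)(Ux,y)$ has the same law as $\mathcal A(S)$. Here $US$ is $S$ with every input multiplied by $U$.

DP-SGD and Clipless DP-SGD, with plain or momentum updates, satisfy Requirement 3 when the first layer $W$ is dense and has a Gaussian or Haar initialization. Indeed, the substitution $(x,W)\mapsto(Ux,WU^\top)$ preserves activations, gradient norms and the law of the noise. It also commutes with gradient steps, spectral normalization and orthogonalization. The later layers are arbitrary. Section 3 does not assume Requirements 2 and 3.

### 2.1 The principal component barrier

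Given a subspace $V$, let $SO(V^\perp)$ be the group of rotations that fix $V$ pointwise. Average the score over its Haar measure:
$$\bar g(x,y)=\int_{SO(V^\perp)}g(Ux,y)\,dU .$$
The score $\bar g$ is $\Lambda$-Lipschitz. When $\dim V^\perp\ge2$, it depends on $x$ only through $x_V$ and $\|x\|$.

**Theorem 1 (Private Lipschitz models ignore directions of low variance).** *Let $\mathcal A$ be $(\epsilon,\delta)$-DP and assume Requirements 1 and 2. Let $\lambda\ge2/d$. Let $V$ be a subspace of dimension at most $d/2$ such that $\mathbb E\langle z,v\rangle^2\le\lambda$ for all unit vectors $v\perp V$. Set*
$$\Delta=\frac{\Lambda}{\sqrt d}\Big(2+\frac{50\,\lambda\,\epsilon n}{s}\Big).$$
*Draw $S\sim\mathcal P^n$, $(x,y)\sim\mathcal P$ and a uniform $U\in SO(V^\perp)$ independently.*

*(a) The output $g=\mathcal A(US)$ satisfies $\mathbb E\,|g(Ux,y)-\bar g(Ux,y)|\le\Delta$.*

*(b) Under Requirement 3, the output $g=\mathcal A(S)$ satisfies $\mathbb E\,|g(x,y)-\bar g(x,y)|\le\Delta$.*

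The main example of $V$ is the span of the eigenvectors of $\mathbb E zz^\top$ with eigenvalue above $\lambda$, which has dimension at most $1/\lambda$. Consider
$$\lambda=\frac{\alpha s}{50\Lambda}\cdot\frac{\sqrt d}{\epsilon n},$$
which is allowed as long as $\epsilon n\le\alpha s\,d^{3/2}/(100\Lambda)$. Up to an error $\alpha+2\Lambda/\sqrt d$, the model then retains only the total norm of the components below this threshold. This holds however predictive those components are, and even when they carry most of the variance. Changing the later layers of the network cannot help.

The proof, in Appendix B.1, studies how much a score responds to a rotation of the directions of low variance. This response is a Lipschitz function on the rotation group. Since the group has curvature of order $d$, the centered response is the divergence of a vector field of size $O(\Lambda\sqrt\lambda/d)$. Integrating by parts turns the response into a sum of $n$ membership tests, and privacy bounds each test.

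**Remark 1 (Related tools).** The last step is the fingerprinting method (Bun et al., 2014), in the score form of Cai et al. (2023). Lower bounds from rotation equivariance go back to Ng (2004). Daniely (2025) used concentration on the rotation group to find adversarial examples in random networks. The semigroup representation that gives our vector field is classical (Bakry et al., 2014). Here it extracts a membership test from an arbitrary Lipschitz function, which need not estimate any parameter.

**Remark 2 (Some noise is needed).** Suppose the inputs are uniform on $k$ orthonormal vectors. A stable histogram (Bun et al., 2016) releases these vectors exactly from $O(k\log(k/\delta)/\epsilon)$ examples, in any dimension. Requirement 2 excludes such exact repetitions.

### 2.2 Robustness of arbitrary classifiers

Let $\mathrm{RA}_r(\psi)$ be the probability, under $\mathcal P$, that a classifier $\psi$ predicts $y$ on the whole open ball of radius $r$ around $x$. Let $\mathrm{RA}^V_r$ be its supremum over classifiers that depend only on $(x_V,\|x\|)$.

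**Corollary 1 (Robust accuracy).** *Take $\mathcal P$, $V$ and $\Delta$ as in Theorem 1, with $\Lambda=1$. Let $\psi$ be the classifier returned by any equivariant $(\epsilon,\delta)$-DP learner. Then for $0<t<r$,*
$$\mathbb E\,\mathrm{RA}_r(\psi)\le\mathrm{RA}^V_{r-t}+\Delta/t .$$

No regularity of $\psi$ is assumed. The barrier therefore also applies to unconstrained networks combined with Euclidean adversarial training or Gaussian randomized smoothing.

## 3 Sample complexity analysis

### 3.1 A law for every class

Let $\mathcal F$ be a class of 1-Lipschitz functions $\mathbb B^d\to[-1,1]$. We call it *rotation-closed* if $f\circ U\in\mathcal F$ for all $f\in\mathcal F$ and all orthogonal $U$.

The risk is $\mathcal R(f)=\mathbb E\,\mathcal L(f(x),y)$. Our upper bounds hold for every loss that is 1-Lipschitz in its first argument. Our lower bounds use the Kantorovich–Rubinstein loss $\mathcal L(t,y)=-yt$ with $y=\pm1$, which Béthune et al. (2024) single out for its signal-to-noise ratio.

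For this loss, let $n^*(\mathcal F,\alpha,\Lambda)$ be the least $n$ for which some $(\epsilon,\delta)$-DP learner with $\Lambda$-Lipschitz output $g$ guarantees
$$\mathbb E\,\mathcal R(g)\le\inf_{f\in\mathcal F}\mathcal R(f)+\alpha$$
on every distribution over $\mathbb B^d\times\{\pm1\}$. The learner need not be equivariant, and $g$ need not belong to $\mathcal F$.

**Definition 2 (Directional dimension).** The number $\dim_\alpha\mathcal F$ is the largest $k$ for which there are $f\in\mathcal F$ and pairs $(p_i,p_i')_{i\le k}$ in $\mathbb B^d$ such that $\|p_i\|=\|p_i'\|$, $f(p_i)-f(p_i')\ge\alpha$, and the differences $p_i-p_i'$ are pairwise orthogonal.

This counts the directions to which a single member of the class is sensitive.

**Theorem 2 (Law of private robustness).** *Let $\mathcal F$ be rotation-closed, $\alpha\in(0,1]$, $\Lambda\ge1$ and $k=\dim_\alpha\mathcal F\ge1$.*

*(a) If $\Lambda\le\alpha\sqrt d/32$, then*
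$$n^*(\mathcal F,\alpha/8,\Lambda)\ \ge\ c\,\alpha^6\,\frac{k\sqrt d}{\Lambda\epsilon}.$$

*(b) For every $\Lambda\ge1$,*
$$n^*(\mathcal F,2\alpha,\Lambda)\ \le\ \frac{C\sqrt{\ell_\delta}}{\alpha^2}\cdot\frac{k\sqrt d}{\Lambda\epsilon}+\frac{C\sqrt{\ell_\delta}\,(M+k^2\alpha^{-9})}{\epsilon\alpha^4}.$$
*Here $M$ is the logarithm of the $\alpha/2$-covering number, in sup norm, of the restriction of $\mathcal F$ to the span of the first $\min(k+1,d)$ coordinates.*

Covers are always taken inside the class. Discretizing inputs and values gives $M\le(C/\alpha)^{k+2}$, so the second term in (b) is bounded in terms of $k,\alpha,\epsilon,\delta$ alone.

The directional dimension thus governs the whole polynomial dependence on $d$. Read as a statement about $\Lambda$, the theorem says that the smallest Lipschitz constant of an accurate private model is about $\max\{1,k\sqrt d/(\epsilon n)\}$. The law of robustness of Bubeck and Sellke (2021) forces a large Lipschitz constant when parameters are scarce. The present law holds for any number of parameters.

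For networks we also obtain the sharp dependence on $\alpha$. Let $\mathcal N_{k,D}$ be the class of functions
$$x\mapsto\langle a,\varphi(W_D\cdots\varphi(W_2\,\varphi(W_1x)))\rangle .$$
Here $\|a\|\le1$, and $W_1\in\mathbb R^{k\times d}$ and $W_2,\dots,W_D\in\mathbb R^{k\times k}$ are contractions. The activation $\varphi$ is ReLU, or GroupSort on pairs with $k$ even.

**Theorem 3 (Lipschitz networks).** *Let $D\ge1$, $\Lambda\ge1$, $0<\alpha\le1/32$ and $d\ge4(k+\Lambda^2)/\alpha^2$. Then*
$$c\,\frac{k\sqrt d}{\Lambda\epsilon\alpha}\ \le\ n^*(\mathcal N_{k,D},\alpha,\Lambda)\ \le\ C\sqrt{\ell_\delta}\left(\frac{k\sqrt d}{\Lambda\epsilon\alpha}+\frac{k^2D\log(2D/\alpha)}{\epsilon\alpha^6}\right).$$
*The upper bound needs only $k\le d$ in place of the condition on $d$. For $\Lambda=1$ the learned model belongs to $\mathcal N_{k,D}$.*

The leading term is linear in the width and independent of the depth.

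### 3.2 Distillation with Clipless DP-SGD

All upper bounds come from one algorithm. It first learns a private teacher on a small random sketch of the input. The teacher is accurate, but its Lipschitz constant can grow like $\sqrt d$. The algorithm then replaces the teacher's first layer by a contraction that produces almost the same features on the data. Such a contraction exists for all teachers simultaneously (Lemma 1), and finding it is a convex problem.

A *sketch* from $\mathbb R^a$ to $\mathbb R^b$, with $b\le a$, is $\sqrt{a/b}$ times the first $b$ rows of a Haar orthogonal matrix. For $u\in\mathbb B^k$ and $t\in[0,1]$, put
$$\iota(u,t)=\Big(u,\sqrt{(t^2-\|u\|^2)_+}\Big)\in\mathbb B^{k+1},\qquad T_Wx=\iota(Wx,\|x\|).$$
For a contraction $W$ we have $T_Wx=(Wx,\|(I-W^\top W)^{1/2}x\|)$, so $T_W$ is 1-Lipschitz.

> **Algorithm 1: Sketch and distil**
>
> **Input:** $k\le d$, $\eta\in(0,1)$, $\Lambda\ge1$, a finite set $\mathcal H$ of 1-Lipschitz functions $\mathbb B^{k+1}\to[-1,1]$, and two disjoint parts of the dataset of size $n'=\lfloor n/2\rfloor$.
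>
> 1. **Sketch.** Let $q=\min(d,\lceil k/\eta^4\rceil)$ and $d'=\max(q,\lceil d/\Lambda^2\rceil)$. Draw independent sketches $R:\mathbb R^d\to\mathbb R^{d'}$ and $R':\mathbb R^{d'}\to\mathbb R^q$. Write $\tilde x=\pi(Rx)$ and $\hat x=\pi(R'\tilde x)$.
> 2. **Learn a teacher.** Fix an $\eta$-net, in spectral norm and of size at most $(3/\eta)^{kq}$, of the $k\times q$ contractions. On the first part, use the exponential mechanism to select $\hat h\in\mathcal H$ and $\hat A$ in the net. The cost of a pair $(h,A)$ is the empirical risk of $x\mapsto h(\iota(A\hat x,\|\tilde x\|))$.
> 3. **Distil.** On the second part, run $n'$ full-batch steps of Clipless DP-SGD on the loss $\|W\tilde x-\hat A\hat x\|$, starting from $W=0$. Add Gaussian noise of standard deviation $\tau=4\sqrt{\ell_\delta}/(\epsilon\sqrt{n'})$ to each entry of the average subgradient. Use step size $\sqrt{k/(n'(1+kd'\tau^2))}$, and project by truncating singular values at one. Let $\hat W$ be the average iterate.
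>
> **Return** $g(x)=\hat h(T_{\hat W}\tilde x)$.

Set $\omega(t)=t+\sqrt{2t}$. If no function in $\mathcal H$ depends on its last coordinate, set $\omega(t)=t$ instead.

**Proposition 1 (Guarantees of Algorithm 1).** *The algorithm is $(\epsilon,\delta)$-DP and equivariant, and its output is $\Lambda$-Lipschitz. Suppose that*
$$n\ge\frac{C\sqrt{\ell_\delta}}{\epsilon}\left(\frac{k\sqrt d}{\Lambda\eta}+\frac{\log|\mathcal H|+k^2\eta^{-4}\log(3/\eta)}{\eta^2}\right).$$
*Then for every distribution with inputs in $\mathbb B^d$, every $h\in\mathcal H$ and every $k\times d$ contraction $W$,*
$$\mathbb E\,\mathcal R(g)\le\mathcal R(h\circ T_W)+15\,\omega(\eta).$$

The factor $\sqrt d$ comes only from the noise in step 3. It disappears if privacy is dropped by taking $\tau=0$. It also disappears if robustness is dropped by taking $\Lambda=\sqrt d$. For every class, this factor is therefore the price of the combination.

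**Corollary 2 (The threshold is attained).** *Let $\lambda\in[2/d,1]$ and $\alpha\in(0,1]$. Suppose that*
$$n\ge \frac{\sqrt{\ell_\delta}}{\epsilon}\Big(\frac{C\sqrt d}{\lambda\alpha^2}+n_0(\lambda,\alpha)\Big),$$
*where $n_0$ is a suitable function of $\lambda$ and $\alpha$ only. Then an equivariant $(\epsilon,\delta)$-DP learner with 1-Lipschitz output achieves $\mathbb E\mathcal R(g)\le\mathcal R(f)+\alpha$ on every distribution. This holds for every 1-Lipschitz $f:\mathbb B^d\to[-1,1]$ that depends only on $(x_V,\|x\|)$ for some $V$ with $\dim V\le1/\lambda$.*

Thus, in high dimension, components with variance above $C\sqrt{\ell_\delta d}/(\alpha^2\epsilon n)$ can be used in full. By Theorem 1, those below $c\alpha s\sqrt d/(\epsilon n)$ contribute only through their norm.

**Remark 3 (Sketching in the literature).** Step 2 follows Nguyen et al. (2020) and Bassily et al. (2022), who obtain dimension-free private margin guarantees with outputs whose norm may grow with $d$. Step 3 is a standard private convex solver (Bassily et al., 2014). The additional ingredient is the reduction from Lipschitz learning of a nonconvex class to this one convex problem.

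## 4 Limitations, future work and broader impact

The guarantee for every distribution requires equivariance. Convolutions, coordinate-wise optimizers such as Adam, and public pre-training break this symmetry. For them, Theorem 1(a) applies only on average over rotations of the data. This suggests where progress is possible: on noisy data, robust private use of features of low variance requires prior information about their directions.

Theorem 2 leaves a polynomial gap in $\alpha$, and our upper and lower bounds differ by $\sqrt{\ell_\delta}$. The bounds match only when $d$ is large enough for the leading term to dominate. The constants are not tuned, and we make no numerical claim about existing benchmarks.

Step 2 of Algorithm 1 is an exhaustive search, although the bound on its size does not depend on $d$. We do not prove that end-to-end Clipless DP-SGD attains the optimal rate. It also remains open whether Requirement 2 can be removed for DP-SGD itself.

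## A Background

We use the following published results.

**Fact 1 (Curvature).** With the metric induced by the Frobenius norm, $SO(m)$ has Ricci curvature $\kappa=(m-2)/4$ (Anderson et al., 2010, Appendix F). Its heat semigroup $H_t$ therefore satisfies $\|\nabla H_t\Phi\|_\infty\le e^{-\kappa t}\,\mathrm{Lip}(\Phi)$ (von Renesse and Sturm, 2005).

**Fact 2 (Poincaré inequalities; Bakry et al., 2014).** An $L$-Lipschitz function has variance at most $L^2/(m-1)$ on the unit sphere of $\mathbb R^m$. Under a standard Gaussian, its variance is at most $L^2$.

**Fact 3 (Square roots; Bhatia, 1997, Theorem X.1.3).** Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_{S_4}\le\|A-B\|_F^{1/2}$, where $\|\cdot\|_{S_4}$ is the Schatten 4-norm.

**Fact 4 (Exponential mechanism; McSherry and Talwar, 2007).** Given $N\ge2$ costs of sensitivity $b$, one can select a candidate with $(\epsilon,0)$-DP and expected excess cost at most $Cb\log(N)/\epsilon$.

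**Fact 5 (Gaussian composition; Bun and Steinke, 2016).** Answer $T$ adaptive queries of $\ell_2$-sensitivity $b$ with noise $\mathcal N(0,\tau^2I)$. The result is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=Tb^2/(2\tau^2)$.

**Fact 6 (Projected SGD; Bubeck, 2015, Chapter 6).** Minimize a convex function over a closed convex set that lies within distance $r$ of the starting point. Suppose the stochastic subgradients are unbiased, with second moment at most $G^2$. With step size $r/(G\sqrt T)$, the average of $T$ iterates has expected error at most $rG/\sqrt T$.

**Fact 7 (Vector contraction; Maurer, 2016).** Let $\phi_i:\mathbb R^k\to\mathbb R$ be 1-Lipschitz, and let $W$ range over any set of matrices. Then
$$\mathbb E\sup_W\sum_i\theta_i\phi_i(Wx_i)\le\sqrt2\,\mathbb E\sup_W\sum_i\langle\Theta_i,Wx_i\rangle,$$
where $\theta_i\in\{\pm1\}$ and $\Theta_i\in\{\pm1\}^k$ are independent and uniform.

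## B Proofs of the lower bounds

### B.1 Proof of Theorem 1

Let $E=V^\perp$, $m=\dim E$ and $\sigma=s/\sqrt d$. Since $m\ge d/2$ and $d\ge8$, we have $m-2\ge d/4$. For a score $g$ and $U\in SO(E)$, define
$$\Phi_g(U)=\mathbb E_{(x,y)\sim\mathcal P}|g(Ux,y)-\bar g(x,y)|,\qquad\bar\Phi_g=\int\Phi_g(U)\,dU .$$
Because $\bar g(Ux,y)=\bar g(x,y)$, part (a) asserts that $\mathbb E\,\Phi_g(U)\le\Delta$ for $g=\mathcal A(US)$.

**Step 1: a fixed score.** For fixed $x$, the vector $Ux_E$ is uniform on a sphere of $E$ with radius at most one. Fact 2 gives
$$\bar\Phi_g\le\Lambda/\sqrt{m-1}\le2\Lambda/\sqrt d.\tag{1}$$
The input $x$ equals $z+\sigma\xi$ times a factor in $(0,1]$. Hence $\mathbb E\langle x,v\rangle^2\le\lambda+\sigma^2\le3\lambda/2$ for all unit $v\in E$, and
$$|\Phi_g(U)-\Phi_g(U')|\le\Lambda\,\mathbb E\|(U-U')x_E\|\le\Lambda\sqrt{3\lambda/2}\;\|U-U'\|_F .$$
The same Lipschitz bound holds for the geodesic distance, which is larger.

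**Step 2: a small vector field.** Set $X_g=\int_0^\infty\nabla H_t\Phi_g\,dt$. Each tangent vector $X_g(U)$ is a linear map on $E$. By Fact 1,
$$\|X_g(U)\|_F\le\frac{4\Lambda\sqrt{3\lambda/2}}{m-2}\le K:=\frac{16\Lambda\sqrt{3\lambda/2}}{d}.$$
Since $H_t\Phi_g\to\bar\Phi_g$ as $t\to\infty$, every smooth function $p$ on $SO(E)$ satisfies
$$\int(\Phi_g-\bar\Phi_g)\,p\,dU=-\int_0^\infty\frac{d}{dt}\Big(\int H_t\Phi_g\;p\,dU\Big)dt=\int\langle X_g,\nabla p\rangle\,dU.\tag{2}$$

**Step 3: reduction to membership tests.** Given $U$, the dataset $US$ has the law of $(\pi(w_i),y_i)_{i\le n}$, where $w_i=Uz_i+\sigma\xi_i$. Condition on all the pairs $(z_i,y_i)$, and let $p_U(w)$ be the Gaussian density of $w=(w_1,\dots,w_n)$. Write $b_i=(z_i)_E$. The derivative of $U\mapsto\log p_U(w)$ along a tangent vector $X$ is
$$\sigma^{-2}\sum_i\langle w_i-Uz_i,Xb_i\rangle=\sigma^{-1}\sum_i\langle\xi_i,Xb_i\rangle .$$
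Given $w$ and the labels, the law of $g$ does not depend on $U$. We may therefore apply (2) to $U\mapsto p_U(w)$ for each fixed $(w,g)$, and then integrate over $g$, $w$ and the pairs $(z_i,y_i)$. Fubini's theorem applies because $\Phi_g$ and $X_g$ are bounded. This yields
$$\mathbb E\,[\Phi_g(U)-\bar\Phi_g]=\frac1\sigma\sum_{i=1}^n\mathbb E\,Z_i(g),\qquad Z_i(g)=\langle\xi_i,X_g(U)\,b_i\rangle.\tag{3}$$

**Step 4: privacy.** Fix $i$. Let $g'$ be the output when the $i$-th example is replaced by a fixed one. Then $(U,g')$, $b_i$ and $\xi_i$ are independent. Conditionally on $(U,g',b_i)$, the variable $Z_i(g')$ is a centered Gaussian. Since $\mathbb E\,b_ib_i^\top\preceq\lambda I$,
$$\mathbb E\,Z_i(g')_+=\mathbb E\,Z_i(g')_-=\frac{\mathbb E\|X_{g'}(U)b_i\|}{\sqrt{2\pi}}\le\frac{K\sqrt\lambda}{\sqrt{2\pi}} .$$
Now condition on $U$ and on all the variables $(z_j,y_j,\xi_j)$. Then $Z_i$ is a fixed function of the output, bounded in absolute value by $K\|\xi_i\|$. Apply the DP inequality to the level sets of its positive and negative parts, integrate over the levels, and take expectations. Using $\mathbb E\|\xi_i\|\le\sqrt d$, we get
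$$\mathbb E Z_i(g)_+\le e^\epsilon\,\mathbb EZ_i(g')_++\delta K\sqrt d,\qquad\mathbb EZ_i(g)_-\ge e^{-\epsilon}\,\mathbb EZ_i(g')_--\delta K\sqrt d .$$
For $\epsilon\le1$ we have $2\sinh(\epsilon)/\sqrt{2\pi}\le\epsilon$. Also $\delta\sqrt d\le\epsilon/\sqrt d\le\epsilon\sqrt{\lambda/2}$. Therefore $\mathbb EZ_i(g)\le(1+\sqrt2)\,\epsilon K\sqrt\lambda$.

The right side of (3) is thus at most
$$16(1+\sqrt2)\sqrt{3/2}\;\frac{\Lambda\lambda\epsilon n}{\sigma d}\le\frac{50\,\Lambda\lambda\epsilon n}{s\sqrt d}.$$
Together with (1), this proves (a).

For (b), let $g=\mathcal A(US)$ and $g_0(x,y)=g(Ux,y)$. By equivariance, $g_0$ has the law of $\mathcal A(S)$. By invariance of the Haar measure, $\bar g_0=\bar g$. So the expectations in (a) and (b) are equal. ∎

### B.2 Proof of Corollary 1

Define the truncated signed distance
$$g(x,y)=\min\{r,\mathrm{dist}(x,\{\psi\ne y\})\}-\min\{r,\mathrm{dist}(x,\{\psi=y\})\}.$$
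It is 1-Lipschitz in $x$. This is clear for two points on the same side of the set $\{\psi=y\}$. For points on opposite sides, use a boundary point on the segment that joins them. Passing from $\psi$ to $g$ preserves privacy and equivariance, so Theorem 1(b) applies.

For $y\ne y'$ we have $\{\psi=y'\}\subset\{\psi\ne y\}$, and symmetrically. Hence $g(x,y)+g(x,y')\le0$, and the same holds for $\bar g$. At most one label therefore has $\bar g(x,y)>0$. Let $\bar\psi(x)$ be that label, or a fixed default if there is none. This classifier depends only on $(x_V,\|x\|)$.

If $\psi$ is correct on the ball of radius $r$ around $x$, then $g(x,y)=r$. If also $|g(x,y)-\bar g(x,y)|\le t$, then $\bar g(\cdot,y)>0$ on the open ball of radius $r-t$, so $\bar\psi$ is correct there. By Markov's inequality, the second condition fails with probability at most $\Delta/t$. ∎

### B.3 Proof of Theorem 2(a)

**A common step.** Let $\mathcal P$, $V$ and $\lambda$ be as in Theorem 1. Suppose that $y$ is a uniform sign, independent of $(z_V,\|z\|)$. The function $z\mapsto\mathbb E_\xi\,\bar g(\pi(z+\sigma\xi))$ is invariant under $SO(V^\perp)$. Hence $\mathbb E[y\,\bar g(x)]=0$ for every fixed predictor $g$.

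By Theorem 1(a), the learner's expected risk on the rotated distribution $U\mathcal P$, averaged over $U$, is then at least $-\Delta$. For any $f\in\mathcal F$, the function $f\circ U^{-1}\in\mathcal F$ has risk $-\mathbb E_{\mathcal P}[yf(x)]$ on $U\mathcal P$. So for some $U$,
$$\text{expected excess risk on }U\mathcal P\ \ge\ \mathbb E_{\mathcal P}[yf(x)]-\Delta.\tag{4}$$

**The hard distribution.** Take $f$ and the pairs $(p_i,p_i')$ from Definition 2. Put $\lambda=(16/\alpha)^4/k$. Since $k\le d$, we have $\lambda\ge2/d$. Let $V$ be the span of the eigenvectors of
$$\frac1{2k}\sum_i\big(p_ip_i^\top+p_i'p_i'^\top\big)$$
with eigenvalue above $\lambda$, and let $E=V^\perp$. This matrix has trace at most one, so $\dim V\le1/\lambda\le d/2$.

Put $t_i=\|(p_i-p_i')_V\|\le2$. The differences are orthogonal and have norm at most two, so $\sum_it_i^2\le4\dim V\le4/\lambda$. Since $\|p_i\|=\|p_i'\|$,
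$$\big(\|(p_i)_E\|-\|(p_i')_E\|\big)^2\le\big|\,\|(p_i)_V\|^2-\|(p_i')_V\|^2\big|\le2t_i .$$

Modify each pair in two ways. Give both points the $V$-component $(p_i)_V$, and shrink the longer $E$-component to the length of the shorter. Call the resulting points $z_i,z_i'$. They lie in $\mathbb B^d$, and they have the same norm and the same $V$-component. Moreover,
$$\frac1k\sum_i\big(\|z_i-p_i\|+\|z_i'-p_i'\|\big)\le\frac1k\sum_i\big(t_i+\sqrt{2t_i}\big)\le\frac1k\sum_i2\sqrt{2t_i}\le\frac4{(\lambda k)^{1/4}}=\frac\alpha4 .$$

Let $(z,y)$ be uniform on the $2k$ labelled points $(z_i,+1)$ and $(z_i',-1)$. Define $\mathcal P$ by Requirement 2 with $s=\alpha/8$. The $E$-components were only shrunk, so $\mathbb E\langle z,v\rangle^2\le\lambda$ for all unit $v\in E$. We have $\mathbb E[yf(z)]\ge3\alpha/8$ and $\mathbb E\|x-z\|\le s$. Thus $\mathbb E[yf(x)]\ge\alpha/4$.

By (4), excess risk at most $\alpha/8$ forces $\Delta\ge\alpha/8$. The assumption on $\Lambda$ gives $2\Lambda/\sqrt d\le\alpha/16$. Therefore $50\Lambda\lambda\epsilon n/(s\sqrt d)\ge\alpha/16$. Substituting $\lambda$ and $s$ proves the claim. ∎

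### B.4 Proof of the lower bound in Theorem 3

Let $W_1$ select the first $k$ coordinates, and let $W_2=\dots=W_D=I$. Both activations are idempotent. With a suitable unit vector $a$, the class thus contains $f(x)=h(W_1x)$, where
$$h(u)=\frac1{\sqrt k}\sum_{j\le k}\max(u_j,0)\quad\text{(ReLU)},\qquad h(u)=\frac1{\sqrt k}\sum_{j\le k/2}|u_{2j-1}-u_{2j}|\quad\text{(GroupSort)}.$$
Let $\zeta$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $\gamma=16\alpha\le1/2$. In both cases $h(0)=0$ and $\mathbb Eh(\gamma\zeta)=\gamma/2$.

Draw a uniform sign $y$. Put $z=(\gamma\zeta,0,0)$ if $y=+1$ and $z=(0,\gamma\zeta,0)$ if $y=-1$, with blocks of sizes $k,k,d-2k$. Take $s=1/2$, $V=\{0\}$ and $\lambda=\gamma^2/(2k)=128\alpha^2/k\ge2/d$. The hypotheses of (4) hold, and $\mathbb E[yf(z)]=4\alpha$.

With $\sigma=1/(2\sqrt d)$, norm clipping moves $z+\sigma\xi$ by at most $\sigma(\|\xi\|-\sqrt d)_+$. By Fact 2 and $\mathbb E\|\xi\|\le\sqrt d$, this has mean at most $\sigma$. Hence
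$$\mathbb E\|W_1(x-z)\|\le\sigma+\sigma\sqrt k\le\sqrt{k/d}\le\alpha,$$
and so $\mathbb E[yf(x)]\ge3\alpha$.

By (4), excess risk at most $\alpha$ forces $\Delta\ge2\alpha$. Since $2\Lambda/\sqrt d\le\alpha$, we obtain $12800\,\Lambda\alpha^2\epsilon n/(k\sqrt d)\ge\alpha$, which is the claim. ∎

## C Proofs of the upper bounds

### C.1 A sketch acts on the data like a contraction

**Lemma 1.** *Let $x$ be a random vector in $\mathbb B^a$, and let $R:\mathbb R^a\to\mathbb R^b$ be an independent sketch. Assume $b=a$ or $b\ge k/\eta^4$. There are a $b\times a$ contraction $O$ and a number $\beta$, depending on $R$ and on the law of $x$, with $\mathbb E_R\,\beta\le3\eta$ and the following property. For all contractions $A\in\mathbb R^{k\times b}$ and $W\in\mathbb R^{k\times a}$,*
$$\mathbb E_x\|A\pi(Rx)-AOx\|\le\beta,\qquad\mathbb E_x\|WO^\top\pi(Rx)-Wx\|\le\beta,\qquad\mathbb E_x\big|\|\pi(Rx)\|-\|x\|\big|\le\beta .$$

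*Proof.* If $b=a$, take $O=R$ and $\beta=0$. Assume now that $b<a$.

For a unit vector $v$, the variable $\|Rv\|^2$ is $a/b$ times a $\mathrm{Beta}(b/2,(a-b)/2)$ variable. Its mean is one and its variance is $2(a-b)/(b(a+2))\le2/b$. By polarization,
$$\mathbb E_R\big(\langle Ru,Ru'\rangle-\langle u,u'\rangle\big)^2\le2/b\qquad\text{for all }u,u'\in\mathbb B^a .$$

Let $\Sigma=\mathbb Exx^\top$ and $Q=(\Sigma^{1/2}R^\top R\,\Sigma^{1/2})^{1/2}$. With $x'$ an independent copy of $x$,
$$\mathbb E_R\|Q^2-\Sigma\|_F^2=\mathbb E\big(\langle Rx,Rx'\rangle-\langle x,x'\rangle\big)^2\le2/b .$$

The polar decomposition gives a contraction $O$ with $R\Sigma^{1/2}=OQ$ and $O^\top R\Sigma^{1/2}=Q$. Consequently
$$\mathbb E_x\|A(R-O)x\|^2=\|AO(Q-\Sigma^{1/2})\|_F^2,\qquad\mathbb E_x\|W(O^\top R-I)x\|^2=\|W(Q-\Sigma^{1/2})\|_F^2 .$$
A contraction with $k$ rows has Schatten 4-norm at most $k^{1/4}$. By Hölder's inequality and Fact 3, both Frobenius norms on the right are at most
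$$\beta_1=k^{1/4}\|Q^2-\Sigma\|_F^{1/2},\qquad\text{and}\qquad\mathbb E_R\,\beta_1\le(2k/b)^{1/4}.$$

It remains to account for $\pi$. Both $\|\pi(Rx)-Rx\|$ and $|\|\pi(Rx)\|-\|x\||$ are at most $|\|Rx\|-\|x\||$. Let $\beta_2$ be the mean of this last quantity over $x$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, we have $\mathbb E_R\,\beta_2\le\sqrt{2/b}$. Take $\beta=\beta_1+\beta_2$. Its mean is at most $2^{1/4}\eta+\sqrt2\,\eta^2\le3\eta$. ∎

### C.2 Proof of Proposition 1

**Regularity.** The spectral norm of $R$ is $\sqrt{d/d'}\le\Lambda$. The maps $\pi$, $T_{\hat W}$ and $\hat h$ are 1-Lipschitz, so $g$ is $\Lambda$-Lipschitz. Inputs enter only through $Rx$, and $RU$ has the same law as $R$. This gives equivariance.

**Privacy.** Subtract $\mathcal L(0,y)$ from the loss, so that its values on $[-1,1]$ lie in $[-1,1]$. The costs in step 2 then have sensitivity $2/n'$, and step 2 is $(\epsilon,0)$-DP.

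In step 3, each per-sample subgradient has the form $v\tilde x^\top$ with $\|v\|\le1$. The average therefore has sensitivity $2/n'$ without any clipping. Fact 5 applies with $\rho=\epsilon^2/(8\ell_\delta)$, and $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2\le\epsilon$. Each example is read by only one of the two steps, so the algorithm is $(\epsilon,\delta)$-DP.

**A good teacher exists.** The inequality $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ gives, for all $h\in\mathcal H$,
$$|h(\iota(u,t))-h(\iota(u',t'))|\le\omega\big(\|u-u'\|+|t-t'|\big).\tag{5}$$
Apply Lemma 1 to $(x,R)$ to obtain $(O,\beta)$. Conditionally on $R$, apply it to $(\tilde x,R')$ to obtain $(O',\beta')$. Its hypothesis holds both times, because either $q=d'=d$ or $d'\ge q\ge k/\eta^4$.

Given the competitor $(h,W)$, choose $A$ in the net within distance $\eta$ of $WO^\top O'^\top$. Use the second inequality of Lemma 1 for both sketches, and the third for $R$. This gives
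$$\mathbb E_x\Big[\|A\hat x-Wx\|+\big|\|\tilde x\|-\|x\|\big|\Big]\le\eta+\beta'+2\beta .$$
The right side has mean at most $10\eta$. By (5) and concavity of $\omega$, the candidate $(h,A)$ has expected risk at most $\mathcal R(h\circ T_W)+\omega(10\eta)$.

**The selected teacher is good.** Let $M'=\log|\mathcal H|+kq\log(3/\eta)$, which bounds the logarithm of the number of candidates. Condition on the sketches. By Fact 4 and Hoeffding's inequality, the expected risk of the teacher exceeds that of the best candidate by at most
$$C\sqrt{M'/n'}+CM'/(\epsilon n').$$
Since $q\le2k/\eta^4$, the assumption on $n$ makes this at most $\eta$.

**The student matches the teacher.** Condition on the sketches and on the teacher. For a $k\times d'$ contraction $Y$, put $J(Y)=\mathbb E_x\|Y\tilde x-\hat A\hat x\|$. Lemma 1 holds for all $A$ simultaneously, so it applies to $\hat A$ and gives $J(\hat AO')\le\beta'$.

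The contractions form a convex set of Frobenius radius at most $\sqrt k$, and truncating singular values is the Euclidean projection on it. By Fact 6, the expected empirical error of step 3 is at most
$$\sqrt{\frac{k(1+kd'\tau^2)}{n'}}\le\sqrt{\frac k{n'}}+\frac{4k\sqrt{d'\ell_\delta}}{\epsilon n'} .$$
By symmetrization and Fact 7, the expected supremum of $J$ minus its empirical version is at most
$$\frac{2\sqrt2}{n'}\,\sqrt k\;\mathbb E\Big\|\sum_i\Theta_i\tilde x_i^\top\Big\|_F\le\frac{2\sqrt2\,k}{\sqrt{n'}} .$$
We have $\sqrt{d'}\le\sqrt d/\Lambda+\sqrt{2q}$, so the assumption on $n$ makes the sum of these two errors at most $\eta$. Removing the conditioning gives $\mathbb EJ(\hat W)\le4\eta$. By (5), the expected risk of $g$ exceeds that of the teacher by at most $\omega(4\eta)$.

The total excess risk is at most $\omega(10\eta)+\eta+\omega(4\eta)\le15\,\omega(\eta)$. ∎

### C.3 Proofs of Theorem 2(b), Theorem 3 and Corollary 2

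**Theorem 2(b).** Fix $f\in\mathcal F$, and take a largest family of pairs for $f$ as in Definition 2. Let $V$ be a $k$-dimensional subspace containing all their differences. If $x,x'\in\mathbb B^d$ have the same norm and the same $V$-component, then $|f(x)-f(x')|<\alpha$. Otherwise this pair, suitably ordered, could be added to the family.

Assume $k<d$. Let the rows of $W$ be an orthonormal basis of $V$, and let $e\perp V$ be a unit vector. Define
$$h(u,t)=f(W^\top u+te),\qquad(u,t)\in\mathbb B^{k+1}.$$
The points $x$ and $x_V+\|x_{V^\perp}\|e$ have the same norm and the same $V$-component. Hence $|f-h\circ T_W|<\alpha$ on $\mathbb B^d$. Since $\mathcal F$ is rotation-closed, $h$ is the restriction of a member of $\mathcal F$ to the first $k+1$ coordinates. If $k=d$, take instead $W=I$ and $h(u,t)=f(u)$.

Let $\mathcal H$ be the $\alpha/2$-cover that defines $M$. Choose $\eta=c\alpha^2$ so that $15\,\omega(\eta)\le\alpha/2$. Proposition 1 gives excess risk at most $\alpha+\alpha/2+\alpha/2$ with the stated number of examples. ∎

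**Upper bound in Theorem 3.** Write each network as $h(W_1x)$, where $h:\mathbb B^k\to[-1,1]$ is 1-Lipschitz. Changing each of $W_2,\dots,W_D,a$ by at most $\alpha/(2D)$ in spectral norm, within the contractions, changes $h$ by at most $\alpha/2$. These functions therefore have an $\alpha/2$-cover $\mathcal H$ with $\log|\mathcal H|\le Dk^2\log(6D/\alpha)$.

View its members as functions on $\mathbb B^{k+1}$ that ignore the last coordinate. Then $\omega(t)=t$, and Proposition 1 with $\eta=\alpha/30$ gives the bound. When $\Lambda=1$, the matrix $R$ is orthogonal. On $\mathbb B^d$ the output is then $\hat h(\hat WRx)$, which belongs to $\mathcal N_{k,D}$. ∎

**Corollary 2.** Put $k=\lfloor1/\lambda\rfloor<d$, and enlarge $V$ to dimension $k$. The construction used for Theorem 2(b) now gives $f=h\circ T_W$ exactly. Let $\mathcal H$ be an $\alpha/2$-cover of all 1-Lipschitz functions $\mathbb B^{k+1}\to[-1,1]$. Its size depends only on $\lambda$ and $\alpha$. Proposition 1 with $\Lambda=1$ and $\eta=c\alpha^2$ completes the proof. ∎
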